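# Krylov-aware trace estimation at all temperatures and all fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** One run of Chen and Hallman's Krylov-aware estimator gives the partition function $\operatorname{tr}\exp(-\beta A)$ over a whole range of temperatures. We ask what it costs to obtain it also at every value of the external fields, that is, for all matrices $A+\sum_j h_jV_j$ at once. With $r$ fields and relative error $\epsilon$, we show that $\beta^{(r+1)/2}/\epsilon$ matrix-vector products are sufficient and, in high dimension, necessary, up to logarithmic factors. The lower bound holds for all adaptive randomized algorithms. Fields coupled to conserved quantities are cheaper: up to $r+1$ of them can be added for a constant factor.

## 1. Introduction

Let $A,V_1,\dots,V_{r+c}\in\mathbb R^{d\times d}$ be symmetric matrices of norm at most one. This paper is about estimating
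$$
Z(\beta,h)=\operatorname{tr}\exp(-\beta H(h)),\qquad H(h)=A+\sum_{j=1}^{r+c}h_jV_j,
$$
for all $h\in[-1,1]^{r+c}$. The first $r$ matrices $V_j$ are arbitrary. The last $c$ are *conserved*, meaning that they commute with $A$ and with every $V_j$. The input is accessed through matrix-vector products (matvecs), each of which returns $(Ax,V_1x,\dots,V_{r+c}x)$ for a chosen vector $x$.

An algorithm performs its matvecs and then outputs a function $\widehat Z$. It is *$\epsilon$-accurate at $\beta$* if, for every input and every $h$,
$$
\mathbb P\big(|\widehat Z(\beta,h)-Z(\beta,h)|\le\epsilon Z(\beta,h)\big)\ge 2/3 .
$$
For one fixed $h$, about $\sqrt\beta/\epsilon$ matvecs suffice. Deflation reduces the number of random vectors to $O(1/\epsilon)$ [11], and each vector needs about $\sqrt\beta$ Lanczos steps. The Krylov-aware estimator of Chen and Hallman [5] uses the same matvecs for every smaller $\beta$, so the temperature is a free parameter. The goal here is to find out whether the fields can be free as well.

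**Contributions.** The main result is Theorem 3.3, a lower bound of $\beta^{(r+1)/2}/\epsilon$ up to logarithms. It shows that three costs must multiply: the number of distinct phases, the Krylov depth, and the number of random vectors. Algorithm 1 matches the bound by reproducing the Krylov-aware estimate exactly for every $h$ from one set of matvecs. It also handles up to $r+1$ conserved fields at the same cost. Theorem 3.4 shows that conserved fields do not stay free indefinitely.

### 1.1. Motivating example

The first experiment in [5] concerns an XY spin chain in a uniform magnetic field along the $z$-axis, with the field strength held fixed. A phase diagram requires the field to vary. Interpolating values of $Z$ is awkward, because $\log Z$ can bend over an interval of length $1/\beta$ wherever two energy levels cross.

The total $z$-spin commutes with the XY interaction, so this example has $r=0$ and $c=1$. Algorithm 1 then gives the whole $(\beta,h)$-plane for a constant multiple of the cost of one run. A staggered field does not commute with the interaction. For fields of that kind, the worst-case cost rises from $\sqrt\beta/\epsilon$ to $\beta/\epsilon$.

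### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[k]=\{1,\dots,k\}$. The block Krylov space $\mathcal K_q(H,X)$ is spanned by the columns of $X,HX,\dots,H^{q-1}X$. Implied constants depend only on $r$ and $c$. Arithmetic is exact, and only matvecs are counted. All proofs are in Section 5.

## 2. Background

### 2.1. The Krylov-aware estimator

Let $H$ be symmetric, and draw standard Gaussian matrices $\Omega\in\mathbb R^{d\times b}$ and $\Psi=[\psi_1,\dots,\psi_m]$. Let $\Pi$ project onto $\mathcal K_{q+1}(H,\Omega)$, put $y_i=(I-\Pi)\psi_i$, and consider
$$
\operatorname{tr}(\Pi f(H))+\frac{d-\operatorname{rank}\Pi}{m}\sum_{i=1}^m\frac{y_i^Tf(H)y_i}{y_i^Ty_i},
\tag{2.1}
$$
omitting the sum if $\Pi=I$. Given $\Omega$, this is an unbiased estimate of $\operatorname{tr}f(H)$ with variance at most $\frac2m\|(I-\Pi)f(H)\|_F^2$.

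The estimator of [5] replaces $H$ by its compression to $\mathcal K_{q+n}(H,\Omega)$ in the first term, and by its compression to $\mathcal K_n(H,y_i)$ in the $i$th summand. These replacements are exact for polynomials $p$ of degree less than $2n$. They therefore change (2.1) by at most $2d\max|f-p|$, where the maximum is over the spectral interval of $H$. These facts are from [5], and the following consequence is routine (compare [11, 13]).

**Lemma 2.1.** *Let $\|H\|=O(1)$, $\beta_0\ge1$ and $0<\epsilon\le1/4$. There are parameters*
$$
m=O(1/\epsilon),\qquad b=2m+1,\qquad q=n=O\big(\sqrt{\beta_0\log(d/\epsilon)}+\log(d/\epsilon)\big)
$$
*such that, for each $\beta\in[0,\beta_0]$, the estimate of $\operatorname{tr}e^{-\beta H}$ has relative error at most $\epsilon$ with probability at least $2/3$.*

### 2.2. Adaptive products with a Gaussian matrix

Let $W$ be symmetric with density proportional to $\exp(-\frac D4\|W\|_F^2)$, and let $G=W+UU^T$ with $U$ independent of $W$. Suppose an algorithm applies $G$ to $N$ adaptively chosen vectors. We may take them to be the orthonormal columns of $Q=[q_1,\dots,q_N]$. The *transcript* consists of the random seed, the queries and the responses. It determines $G^\circ$, where
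$$
X^\circ=X-(I-QQ^T)X(I-QQ^T).
$$
Orthogonal invariance of $W$ gives two standard facts, which also underlie [17].

**(G1)** Given $U$, the likelihood of the transcript is $\exp(-\frac D4\|(G-UU^T)^\circ\|_F^2)$, up to a factor independent of $U$.

**(G2)** There are independent $g_t\sim\mathcal N(0,I/D)$ and $\gamma_t\sim\mathcal N(0,2/D)$, independent of $U$ and the seed, with the following properties. The vector $q_t$ is determined by $U$, the seed and $(g_i,\gamma_i)_{i<t}$. We have $q_t^TWq_t=\gamma_t$. The vectors $Wq_t$ and $g_t$ have the same component orthogonal to $q_1,\dots,q_t$.

We also use Gaussian concentration and the Sudakov–Fernique and Hanson–Wright inequalities in their textbook forms [19].

## 3. Krylov-aware estimation for a family of matrices

Put $X=[\Omega,\Psi]$ and $\nu=2(q+n)$. Every vector formed by the estimator of Section 2.1 lies in $\mathcal K_{q+n+1}(H,X)$, and only inner products of these vectors are used. The estimate is therefore a function of $d$ and the moments
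$$
X^TH^jX,\qquad 0\le j\le\nu.
\tag{3.1}
$$
For $H=H(h)$, the moments are polynomials in $h$ of degree at most $\nu$, however sharply $\log Z$ bends. It suffices to compute their coefficients.

### 3.1. Main algorithm

For the general fields, expand $(A+\sum_{j\le r}h_jV_j)^iX=\sum_{|\alpha|\le i}h^\alpha X_{i,\alpha}$. The coefficients obey
$$
X_{0,0}=X,\qquad X_{i+1,\alpha}=AX_{i,\alpha}+\sum_{j\le r}V_jX_{i,\alpha-e_j},
\tag{3.2}
$$
where blocks with indices out of range are zero.

For the conserved fields, write $V^\gamma=V_{r+1}^{\gamma_1}\cdots V_{r+c}^{\gamma_c}$. These factors can be placed on either side of an inner product:
$$
X^TV^{\gamma+\gamma'}X_{i,\alpha}=(V^{\gamma'}X)^T(V^\gamma X_{i,\alpha}).
\tag{3.3}
$$

**Algorithm 1** (Krylov-aware trace estimation for all fields). The input includes index sets with $\mathcal I+\mathcal J\supseteq\{0,\dots,\nu\}^c$.

1. Sample $X=[\Omega,\Psi]$.
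2. Compute $X_{i,\alpha}$ for $|\alpha|\le i\le\nu$ by (3.2).
3. Compute $V^\gamma X_{i,\alpha}$ for $\gamma\in\mathcal I$, and $V^{\gamma'}X$ for $\gamma'\in\mathcal J$.
4. Store the inner products (3.3).
5. Given $f$ and $h$, assemble (3.1) for $H(h)$ and evaluate the estimator of Section 2.1.

**Lemma 3.1.** *For every $f$ and $h$, Algorithm 1 returns exactly the Krylov-aware estimate of $\operatorname{tr}f(H(h))$. For suitable $\mathcal I$ and $\mathcal J$, it uses $O((b+m)\nu^\omega)$ matvecs, where*
$$
\omega=\max\{r+1,\ (r+c+1)/2\}.
$$

**Theorem 3.2.** *With the parameters of Lemma 2.1, Algorithm 1 uses $O(n^\omega/\epsilon)$ matvecs and is $\epsilon$-accurate at every $\beta\in[0,\beta_0]$. At $O(\log(\beta_0/(\epsilon\delta)))$ times this cost, relative error $\epsilon$ can be achieved for all such $\beta$ and all $h$ simultaneously, with probability at least $1-\delta$.*

### 3.2. Lower bounds

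The algorithm computes every coefficient of the moments, although only a rough estimate of one scalar function is required. Nevertheless, its cost cannot be improved beyond logarithmic factors when $c\le r+1$.

**Theorem 3.3.** *For all $r,c\ge0$ there is a constant $C$ with the following property. Suppose*
$$
0<\epsilon\le1/4,\qquad d\ge(\beta/\epsilon)^C,\qquad \beta\ge C\log d\ge C.
\tag{3.4}
$$
*Then every adaptive randomized algorithm that is $\epsilon$-accurate at $\beta$ needs at least*
$$
\frac1{C\epsilon}\Big(\frac{\beta}{\log d}\Big)^{(r+1)/2}
$$
*matvecs in the worst case. This holds even if the $V_j$ are diagonal matrices known to the algorithm.*

**Theorem 3.4.** *Under (3.4), with $C$ sufficiently large and $r+c\ge1$, such an algorithm also needs at least $\beta^{(r+c)/4}/(C\sqrt{\log d})$ matvecs. This holds even if all the input matrices commute.*

The table summarizes the bounds in the regime (3.4), omitting logarithms.

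| Fields | Sufficient | Necessary |
|---|---|---|
| one, conserved | $\beta^{1/2}/\epsilon$ | $\beta^{1/2}/\epsilon$ |
| one, general | $\beta/\epsilon$ | $\beta/\epsilon$ |
| $c\le r+1$ | $\beta^{(r+1)/2}/\epsilon$ | $\beta^{(r+1)/2}/\epsilon$ |
| $c>r+1$ | $\beta^{(r+c+1)/4}/\epsilon$ | $\beta^{(r+1)/2}/\epsilon+\beta^{(r+c)/4}$ |

### 3.3. Relation to past work

Apart from [5], the closest algorithmic work is by Matti, He, Kressner and Lam [10]. They estimate $\operatorname{tr}B(t)$ using the same random vectors for all $t$ and bound the error integrated over $t$. They reuse matvecs when the $B(t)$ are functions of one matrix. Reduced basis methods compute phase diagrams of affine families in practice [2], but we know of no worst-case matvec bounds for them.

The ingredients of Algorithm 1 are known. The recurrence (3.2) is multiparameter moment matching [7]. The splitting (3.3) resembles the two-dimensional kernel polynomial method [20] and the baby-step giant-step method [12]. We use them to simulate the estimator of [5], including its deflation step.

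The published lower bounds we know concern a single matrix. Meyer, Musco, Musco and Woodruff [11] show that about $1/\epsilon$ products are needed for the trace, for nonadaptive or bounded-precision queries. Reductions to block Krylov methods [6, 8] give the smaller of a width and a depth, whereas we need their product. Chen and Urschel [4] study how well a Krylov space captures the numerical range, which is a zero-temperature version of our problem for one particular method.

The closest lower bound is due to Simchowitz, El Alaoui and Recht [17]. They use a spiked Gaussian matrix to show that finding $K$ leading eigenvectors takes order $K\log d/\sqrt{\mathrm{gap}}$ products. We start from their model and add two things. First, matvecs cannot be shared among the ground states belonging to different field values. Second, counting a group of ground states is as hard as finding a constant fraction of them.

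Our treatment of outlying eigenvalues follows the usual approach [1]. The comparison of two opposite perturbations in Lemma 4.4 is modeled on Pfister's proof of the Mermin–Wagner theorem [14]. The channel capacity argument for Theorem 3.4 is as in [15].

## 4. A hard family

### 4.1. Construction

Assume $r\ge1$ and (3.4), and set the conserved matrices to zero. We allow norms $O(1)$, since rescaling changes $\beta$ only by a constant factor.

The parameters are an integer $\ell$ of order $\sqrt{\beta/\log d}$, a large constant $L$, an integer $1\le k\le\ell/L$, and $K=\lfloor1/(4\epsilon)\rfloor$. Let $D$ be the largest multiple of $\ell^3$ with $2^{r+1}D\le d$. By increasing $C$ we may assume that $\ell$ is large.

Call the elements of $[r]\times[k]$ *letters*. Split the coordinates of $\mathbb R^{D'}$ into a core of size $D$ and one group of size $D/\ell^3$ for each letter, so that $D'\le2D$. Denote the coordinate projectors by $P_0$ and $P_e$.

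A *class* is a tuple $s\in[k]^r$, identified with the set of letters $\{(j,s_j):j\in[r]\}$. Set
$$
\lambda=1-\frac{2r-1}{4\ell},\qquad \kappa=1-\frac{4r+1}{8\ell},\qquad \mu_0=\kappa+\frac r{\ell^2},\qquad
\Sigma_s=\lambda P_0+\ell\sum_{e\in s}P_e .
$$
Give class $s$ a multiplicity $K_s\le K+1$. Let $\Xi_s\in\mathbb R^{D'\times K_s}$ have independent $\mathcal N(0,1/D)$ entries, and put $U_s=\Sigma_s^{1/2}\Xi_s$. With $W\in\mathbb R^{D'\times D'}$ as in Section 2.2, define
$$
G=W+\sum_sU_sU_s^T,\qquad \Gamma=P_0+\ell^{-1/2}(I-P_0),
$$
$$
B=\Gamma\big(\mu_0I+\kappa^{-1}P_0+\ell^{-1}(I-P_0)-G\big)\Gamma .
$$

Now attach $r$ spins, with Pauli matrices $\sigma_j^x,\sigma_j^z$. Put $\theta_i=iL/\ell$ and
$$
H(h)=B\otimes I+\sum_{j=1}^r\Bigg[\Big(I-\sum_{i=1}^kP_{(j,i)}\Big)\otimes(\sigma_j^x+h_j\sigma_j^z)-\sum_{i=1}^k\frac{1+\theta_ih_j}{\sqrt{1+\theta_i^2}}\,P_{(j,i)}\otimes I\Bigg].
$$
Pad with zeros to dimension $d$. This family is affine in $h$, and its $V_j$ are deterministic and diagonal. One matvec can be simulated by $2^r$ products with $G$.

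We write $\mathrm{poly}$ for a quantity bounded by $(\beta/\epsilon)^{O(1)}$, and $o(1)$ for one that tends to zero uniformly as $C\to\infty$. For large $C$ we have $\mathrm{poly}\le D^{0.01}$. A quantity is *negligible* if its norm is at most $\mathrm{poly}\cdot D^{-0.45}$, and $\approx$ denotes equality up to a negligible term. "With high probability" means with probability $1-o(1)$.

By Chebyshev's inequality, $\mathrm{poly}$ many variables with second moments $\mathrm{poly}/D$ are all negligible with high probability. In particular, the columns of the $U_s$ are nearly orthogonal, and $\|A\|=O(1)$ with high probability.

### 4.2. Properties

At the field $h^{(s)}=(\theta_{s_1},\dots,\theta_{s_r})$, the partition function counts the vectors in class $s$.

**Lemma 4.1.** *There are constants $L,\xi_0>0$ such that the following holds if $\ell^2\le\xi_0\beta/(4\log d)$. For each class $s$ there is a number $z_s>0$, determined by $(\Xi_{s'})_{s'\ne s}$, such that with high probability*
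$$
Z(\beta,h^{(s)})=(K_s+o(1))\,z_s .
$$

The next lemma is the deterministic reason why classes cannot share matvecs.

**Lemma 4.2.** *Let $E_0$ and $E_e$, one for each letter, be strictly lower triangular $N\times N$ matrices with $E_0E_0^T+\sum_eE_eE_e^T\preceq I$. For a set $J$ of letters, put*
$$
C_J=\lambda E_0+\ell^{-1/2}\sum_{e\in J}E_e,\qquad R_J=(I-C_J)^{-1}.
$$
*Then each $R_s$ is within $O(\ell)$ in norm of a matrix of rank at most $m_s$, where $\sum_sm_s=O(N/\ell)$.*

Consider an algorithm that makes $N\le\ell^{r+1}K$ products with $G$. Using only the transcript, choose $Q_s\in\mathbb R^{D'\times N}$ with orthonormal columns whose range contains that of $\Sigma_s^{1/2}Q$. Define
$$
\Phi_s=Q_s^T\Xi_s,\qquad S_s=\Phi_s\Phi_s^T,\qquad
\operatorname{rk}(S)=\operatorname{tr}\big(S(S+\eta I)^{-1}\big),\qquad \eta=D^{-0.7}.
$$
Informally, $\operatorname{rk}(S_s)$ counts the directions in class $s$ on which the algorithm has made progress.

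**Lemma 4.3.** *If every multiplicity equals $K$, then with high probability*
$$
\sum_s\operatorname{rk}(S_s)\le O(N/\ell)+o(1).
$$

**Lemma 4.4.** *Suppose that, when every multiplicity equals $K$, a class $s$ satisfies $\mathbb P(\operatorname{rk}(S_s)\le K/100)\ge0.99$. Change only $K_s$, to $K-1$ or to $K+1$. The two resulting joint laws of the transcript and $(\Xi_{s'})_{s'\ne s}$ have total variation distance at most $1/4$.*

## 5. Proofs

**Proof of Lemma 2.1.** Put $f(x)=e^{-\beta x}$, $Z=\operatorname{tr}f(H)$, $\epsilon'=\epsilon/21$ and $m=\lceil1/\epsilon'\rceil$. We may assume $b<d$, since otherwise the estimate is exact.

On $[0,a]$, the function $e^{-x}$ is approximated within $\delta$ by a polynomial of degree $O(\sqrt{a\log(1/\delta)}+\log(1/\delta))$ [16]. Hence some $p$ of degree at most $n$ satisfies $|f-p|\le\epsilon'Z/d$ on the spectral interval. The singular values $\sigma_j$ of $p(H)$ sum to at most $2Z$.

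The range of $\Pi$ contains that of $p(H)\Omega$. By [9, Theorem 10.5],
$$
\mathbb E\|(I-\Pi)p(H)\|_F\le\sqrt2\Big(\sum_{j>m}\sigma_j^2\Big)^{1/2}\le2Z\sqrt{2/m}.
$$
The mean absolute error is therefore at most
$$
\sqrt{2/m}\,\big(2Z\sqrt{2/m}+\epsilon'Z\big)+2\epsilon'Z\le7\epsilon'Z .
$$
Markov's inequality finishes the proof. ∎

**Proof of Lemma 3.1.** The conserved matrices commute with all the others. By the multinomial theorem, each moment (3.1) is a known linear combination of the matrices (3.3). This proves exactness.

Step 2 takes $O(\nu^{r+1})$ block products. If $c\le r+1$, choose $\mathcal I=\{0\}$ and $\mathcal J=\{0,\dots,\nu\}^c$. Step 3 then takes $O(\nu^c)$ block products.

Otherwise put $t=(c-r-1)/2$, $a=\lfloor t\rfloor$ and $w=\lceil\nu^{t-a}\rceil$, and choose
$$
\mathcal I=\{0,\dots,\nu\}^a\times\{0,\dots,w-1\}\times\{0\}^{c-a-1},
$$
$$
\mathcal J=\{0\}^a\times(w\mathbb Z\cap[0,\nu])\times\{0,\dots,\nu\}^{c-a-1}.
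$$
The blocks indexed by $\mathcal I$ cost $O(\nu^{r+1+t})$ products. Those indexed by $\mathcal J$ cost $O(\nu+\nu^{c-t})$, if the strided coordinate is generated first. Finally, $r+1+t=c-t=\omega$. ∎

**Proof of Theorem 3.2.** The first claim combines Lemmas 2.1 and 3.1. For the second, note that $\log Z$ is $O(\beta_0)$-Lipschitz in $(\beta,h)$. It is enough to achieve error $\epsilon/3$ on a net of $(\beta_0/\epsilon)^{O(1)}$ points and report the nearest value. Take medians of independent runs and apply a union bound. ∎

**Proof of Lemma 4.1.** Let $h=h^{(s)}$ and $a_s=\sum_j(1+h_j^2)^{1/2}$. Diagonalizing the matrices $\sigma_j^x+h_j\sigma_j^z$ splits $H(h)+a_sI$ into $2^r$ blocks and a positive padding block. Let $H_1$ be the block in which every spin has its lower eigenvalue. Then $H_1+xI=\Gamma(\Theta(x)-G)\Gamma$, where
$$
\Theta(x)=\mu_0I+(\kappa^{-1}+x)P_0+\sum_e\Big(\frac{1+\delta_e}{\ell}+\ell x\Big)P_e,
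$$
$$
\delta_{(j,i)}=\ell^2\Big(\sqrt{1+h_j^2}-\frac{1+\theta_ih_j}{\sqrt{1+\theta_i^2}}\Big)\ge\frac{L^2(i-s_j)^2}{6}.
$$
We have $\delta_e=0$ for $e\in s$. Every other spin block is at least $\Gamma(\Theta(0)+2P_0-G)\Gamma$.

*Step 1: two expansions.* Put $M=(\Theta(x)-\mu I)^{-1}$ and $\varphi_x(\mu)=\operatorname{tr}(M)/D-\mu$. Take $x=\xi/\ell^2$ and $\mu=\mu_0+u/\ell$ with $|u|,|\xi|\le1/4$. On group $e$, the matrix $M$ equals $\ell/(1+\delta_e+\xi-u)$. On the core it equals
$$
\kappa+\frac u\ell+\frac{u^2-(r+\frac14)u-\xi}{\ell^2}+O(\ell^{-3}).
$$
Summing gives
$$
\ell^2\varphi_x(\mu)=-\tfrac14u-(r+1)\xi+O(u^2+\xi^2+L^{-2}+\ell^{-1}),
\tag{5.1}
$$
$$
\ell\big(\operatorname{tr}(\Sigma_{s'}M)/D-1\big)=\tfrac18-|s'\setminus s|+O(|u|+|\xi|+L^{-2}+\ell^{-1}).
\tag{5.2}
$$
Choose a small constant $u_0>0$, set $\xi_0=u_0/(8(r+1))$, and then choose $L$ large. Write $x_0=\xi_0/\ell^2$ and $\mu_\pm=\mu_0\pm u_0/\ell$. For large $\ell$ and $x\in\{0,x_0\}$, the error term in (5.2) is at most $1/16$ at $\mu_\pm$, and
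$$
\varphi_x(\mu_+)\le-\frac{u_0}{16\ell^2},\qquad \varphi_x(\mu_-)\ge\frac{u_0}{16\ell^2}.
\tag{5.3}
$$

*Step 2: the other classes create no negative eigenvalues.* Take $x=0$ and $\mu=\mu_+$. Let $\widetilde U$ collect the $U_{s'}$ with $s'\ne s$. With high probability, $\widetilde U^TM\widetilde U$ is negligibly far from a diagonal matrix with entries $\operatorname{tr}(\Sigma_{s'}M)/D$. By (5.2), its norm is at most $1-1/(2\ell)$. Thus
$$
F:=M^{-1}-\widetilde U\widetilde U^T\succeq M^{-1}/(2\ell).
$$
The matrix $F^{-1}-M$ has rank and norm at most $\mathrm{poly}$, so $\operatorname{tr}(F^{-1})/D\approx\operatorname{tr}(M)/D$.

For unit vectors $v,v'$ we have $\mathbb E(v^TWv-v'^TWv')^2\le4\|v-v'\|^2/D$. With $g\sim\mathcal N(0,I/D)$, the Sudakov–Fernique inequality therefore gives
$$
\mathbb E_W\lambda_{\max}(W-F)\le\mathbb E\max_{\|v\|=1}(2g^Tv-v^TFv)\le\operatorname{tr}(F^{-1})/D .
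$$
By Gaussian concentration and (5.3), with high probability
$$
\Theta(0)-W-\widetilde U\widetilde U^T\succeq\frac{u_0}{32\ell^2}I.
\tag{5.4}
$$
Adding $2P_0$ to $\Theta(0)$ decreases $M$ and makes every $\operatorname{tr}(\Sigma_{s'}M)/D$ less than $1/2$, including for $s'=s$. The same argument, now with all classes, shows that all blocks other than $H_1$ are positive.

*Step 3: class $s$ is above its threshold.* Let $H_0=H_1+\Gamma U_sU_s^T\Gamma$. This matrix is independent of $U_s$ and is positive by (5.4). Define
$$
\tau(x)=\operatorname{tr}\big(\Sigma_s\Gamma(H_0+xI)^{-1}\Gamma\big)/D,\qquad R=(\Theta(x_0)-W)^{-1}.
$$
Then $\tau(x_0)\ge\operatorname{tr}(\Sigma_sR)/D$ and $\|R\|=O(\ell^2)$.

Let $R^{(i)}$ be the inverse obtained after deleting row and column $i$, and let $w_i$ be the off-diagonal part of column $i$ of $W$. Interlacing gives $\|R^{(i)}\|\le\|R\|$ and $|\operatorname{tr}R-\operatorname{tr}R^{(i)}|\le\|R\|$. Since $w_i$ is independent of $R^{(i)}$, the Hanson–Wright inequality gives, with high probability and for all $i$,
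$$
1/R_{ii}=\Theta_{ii}(x_0)-W_{ii}-w_i^TR^{(i)}w_i\approx\Theta_{ii}(x_0)-\operatorname{tr}(R)/D .
$$
Put $\mu'=\operatorname{tr}(R)/D-D^{-0.4}$. Then $0<1/R_{ii}\le\Theta_{ii}(x_0)-\mu'$. Summing the reciprocals yields $\varphi_{x_0}(\mu')\le D^{-0.4}$.

The function $\varphi_{x_0}$ is convex to the left of its poles. By (5.3), it is at least $u_0/(16\ell^2)$ on $(-\infty,\mu_-]$. Hence $\mu'>\mu_-$, and $R_{ii}\ge1/(\Theta_{ii}(x_0)-\mu_-)$ for every $i$. Now (5.2) gives $\tau(x_0)>1$.

*Step 4: the ground states.* Define
$$
x_*=\inf\{x:\ H_0+xI\succ0,\ \tau(x)\le1\}.
$$
By monotonicity of the inverse, $x_*$ is a 1-Lipschitz function of $W$. With high probability it is within $\zeta=D^{-1/4}$ of $\bar x=\mathbb E[x_*\mid\widetilde U]$. By Step 3, also $x_0<x_*=O(1)$ and $\tau(x_*)=1$.

Since $\|H_0\|=O(1)$, both $\tau(x_*-\zeta)-1$ and $1-\tau(x_*+\zeta)$ are at least a constant multiple of $\zeta$. At these two values of $x$, independence of $U_s$ gives, with high probability,
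$$
U_s^T\Gamma(H_0+xI)^{-1}\Gamma U_s\approx\tau(x)I_{K_s}.
$$
By a Schur complement, the number of eigenvalues of this matrix above $1$ equals the number of eigenvalues of $H_1$ below $-x$. So $K_s$ eigenvalues of $H_1$ lie within $\zeta$ of $-x_*$. The rest are positive by interlacing. Consequently,
$$
Z(\beta,h)=e^{\beta(a_s+\bar x)}\big(K_se^{O(\beta\zeta)}+O(de^{-\beta x_0/2})\big).
$$
We have $K\beta\zeta=o(1)$ and $\beta x_0\ge4\log d$, so $z_s=e^{\beta(a_s+\bar x)}$ works. ∎

**Proof of Lemma 4.2.** Let $|J|\le r-1$. By Cauchy–Schwarz,
$$
C_JC_J^T\preceq\Big(\lambda^2+\frac{r-1}{\ell}\Big)\Big(E_0E_0^T+\sum_{e\in J}E_eE_e^T\Big).
$$
The scalar factor is $1-1/(2\ell)+O(\ell^{-2})$. For large $\ell$ we obtain $\|R_J\|\le5\ell$ and $\sum_{e\notin J}E_eE_e^T\preceq I-C_JC_J^T$.

Put $F_{J,e}=\ell^{-1/2}R_JE_e$. Since $R_JC_J=R_J-I$,
$$
\sum_{e\notin J}F_{J,e}F_{J,e}^T\preceq\ell^{-1}R_J(I-C_JC_J^T)R_J^T=\ell^{-1}(R_J+R_J^T-I).
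\tag{5.5}
$$
The right side has norm at most $10$. Its trace is $N/\ell$, because $R_J$ is triangular with unit diagonal.

For $J\subsetneq s$, the resolvent identity reads
$$
R_s=R_J+\sum_{e\in s\setminus J}F_{J,e}R_s .
$$
Start with $J=\emptyset$. In the term belonging to $e$, expand $R_s$ again using $J\cup\{e\}$. After $r$ rounds we obtain $R_s=B_s+T_sR_s$, where $\|B_s\|=O(\ell)$ and
$$
T_s=\sum_{(e_1,\dots,e_r)}F_{\emptyset,e_1}F_{\{e_1\},e_2}\cdots F_{\{e_1,\dots,e_{r-1}\},e_r}.
$$
The sum is over the $r!$ orderings of $s$, and different classes give different sequences.

Apply Cauchy–Schwarz to this sum. Then sum over $e_r,\dots,e_2$ using the norm bound in (5.5), and over $e_1$ using the trace bound. The result is
$$
\sum_s\|T_s\|_F^2\le r!\,10^{r-1}N/\ell .
$$
Split $T_s=T'+T''$ by its singular value decomposition, with $\|T''\|\le1/2$ and $m_s:=\operatorname{rank}T'\le4\|T_s\|_F^2$. Then
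$$
R_s=(I-T'')^{-1}B_s+(I-T'')^{-1}T'R_s ,
$$
which is the required decomposition. ∎

**Proof of Lemma 4.3.** Let $Y=[g_1,\dots,g_N]$ be as in (G2). The variables $\gamma_t$, the products $q_i^Tg_t$ for $i\le t$, and the entries of $Y^TU_s$ have second moments $O(1/D)$. With high probability, therefore,
$$
W^\circ\approx YQ^T+QY^T,\qquad W^\circ U_s\approx YQ^TU_s .
\tag{5.6}
$$

By (G1), the posterior log-density of the $\Xi_s$ given the transcript is, up to a constant,
$$
\psi=-\frac D2\sum_s\|\Xi_s\|_F^2-\frac D4\Big\|\Big(G-\sum_sU_sU_s^T\Big)^\circ\Big\|_F^2 .
$$
Let $\xi$ be a column of $\Xi_s$, and let $v$ be a unit vector determined by the transcript. Differentiating with respect to $\xi$ in direction $v$ gives
$$
\partial_v\psi=-D\,v^T\big(\xi-\Sigma_s^{1/2}W^\circ\Sigma_s^{1/2}\xi\big),\qquad
|\partial_v^2\psi|\le\mathrm{poly}\cdot D\,(1+\|W\|+\|\xi\|^2).
$$
Integration by parts under the posterior shows that $\mathbb E(\partial_v\psi)^2=-\mathbb E\,\partial_v^2\psi\le\mathrm{poly}\cdot D$. Let $v$ range over the columns of $Q_s$ and use (5.6). With high probability, for all $s$,
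$$
\Phi_s\approx Q_s^T\Sigma_s^{1/2}Y\,(Q^TU_s).
\tag{5.7}
$$
Multiplying by $Q^T\Sigma_s^{1/2}Q_s$ gives
$$
(I-Q^T\Sigma_sY)\,Q^TU_s\approx0 .
\tag{5.8}
$$

Set $E_0'=Q^TP_0Y$ and $E_e'=\ell^{3/2}Q^TP_eY$. With high probability, the vectors $P_0g_t$ and $\ell^{3/2}P_eg_t$ together have Gram matrix $\approx I$. Moreover, the entries of $E_0'$ and $E_e'$ on or above the diagonal are negligible, because $q_i$ is independent of $g_t$ for $i\le t$.

Delete those entries and rescale by a factor $\approx1$. The resulting matrices satisfy the hypotheses of Lemma 4.2, and $C_s\approx Q^T\Sigma_sY$. By (5.8), $Q^TU_s$ equals $R_s$ times a negligible matrix. It is thus negligibly far from a matrix of rank at most $m_s$. By (5.7), so is $\Phi_s$. Hence
$$
\operatorname{rk}(S_s)\le m_s+\mathrm{poly}\cdot D^{-0.9}/\eta .
$$
Summing over $s$ proves the lemma. ∎

**Proof of Lemma 4.4.** Enlarge the observation to include $\widehat S$, which is $S_s$ plus independent $\mathcal N(0,1/D)$ noise in each entry. This can only increase total variation distance. Let $p_j$ be the density of the enlarged observation when $K_s=j$, relative to a common measure.

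*Step 1: the likelihood depends only on $S_s$.* Fix the observation, and write $\Xi_s=Q_s\Phi+\Xi^\perp$ and $S=\Phi\Phi^T$. The columns of $\Sigma_s^{1/2}\Xi^\perp$ are orthogonal to $Q$. The term quadratic in $\Xi^\perp$ therefore disappears from $(U_sU_s^T)^\circ$.

Under the prior and given $\Phi$, the matrix $(U_sU_s^T)^\circ$ is thus Gaussian, in a space of dimension at most $ND'$. Its mean is $\mathcal M(S)$ and its covariance is $\mathcal C(S)/D$. Here $\mathcal M$ and $\mathcal C$ are linear maps that do not depend on $j$, and $\|\mathcal M(S)\|_F+\|\mathcal C(S)\|\le\mathrm{poly}\cdot\|S\|_F$.

Put $X=(G-\sum_{s'\ne s}U_{s'}U_{s'}^T)^\circ$. Integrating (G1) over $\Xi^\perp$ gives $p_j=\mathbb E\,\mathcal L(S^{(j)})$. Here $S^{(j)}=\Phi\Phi^T$ for an $N\times j$ matrix $\Phi$ with independent $\mathcal N(0,1/D)$ entries, and
$$
\begin{aligned}
\log\mathcal L(S)=\text{const}&-\tfrac12\log\det(2I+\mathcal C(S))-\tfrac D2\|\widehat S-S\|_F^2\\
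&-\tfrac D2\big\langle X-\mathcal M(S),\,(2I+\mathcal C(S))^{-1}(X-\mathcal M(S))\big\rangle .
\end{aligned}
$$

*Step 2: moving a short column costs little.* If $\|X\|\le20$, let
$$
\mathcal G=\{S\succeq0:\ \|S\|\le3,\ \|S-\widehat S\|_F\le D^{-0.44},\ \operatorname{rk}(S)\le K/100\}.
$$
Otherwise let $\mathcal G$ be empty. When $K_s=K$, we have $\mathbb P(S_s\in\mathcal G)\ge0.99-o(1)$.

For $S\succeq0$ we have $\mathcal C(S)\succeq0$, and $X$ has rank at most $2N$. So if $\|X\|\le20$, the Hessian of $\log\mathcal L$ has norm at most $\mathrm{poly}\cdot D$ on $\{0\preceq S\preceq4I\}$.

Let $S,S'\in\mathcal G$, and suppose $zz^T\preceq S'$ and $\|z\|^2\le\eta$. The matrices $S$, $S+zz^T$, $S'$ and $S'-zz^T$ form a parallelogram in this domain. The second difference of $\log\mathcal L$ over it is at most $\mathrm{poly}\cdot D\eta(2D^{-0.44}+\eta)=o(1)$ in absolute value. Therefore
$$
\mathcal L(S+zz^T)\,\mathcal L(S'-zz^T)\ge(1-o(1))\,\mathcal L(S)\,\mathcal L(S').
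\tag{5.9}
$$

*Step 3: weighting toward a short column.* Put $\Delta(S)=\det(I+S/\eta)^{1/2}$ and $t(z)=(1+\|z\|^2/\eta)^{-1}$. Let $z$ be the last column of the $N\times j$ Gaussian matrix $\Phi$. We claim that
$$
\mathbb E[\Delta(S)\,t(z)^{j/2}\mid S]=1,\qquad
\mathbb E[\Delta(S)\,t(z)^{j/2+1}\mid S]=1-\operatorname{rk}(S)/j .
\tag{5.10}
$$
By rotation invariance, we may replace $z$ by $\Phi w$, with $w$ uniform on the unit sphere of $\mathbb R^j$. Put $T=I+\Phi^T\Phi/\eta$. Then
$$
\Delta(S)\,t(\Phi w)^{j/2}=(\det T)^{1/2}(w^TTw)^{-j/2}.
$$
This is the density of $T^{-1/2}v/\|T^{-1/2}v\|$ for uniform $v$, the angular central Gaussian law [18]. Under that law $t=v^TT^{-1}v$, whose mean is $\operatorname{tr}(T^{-1})/j=1-\operatorname{rk}(S)/j$. This proves (5.10).

*Step 4: the comparison.* Let $S$, $S^-$ and $z$ be independent, distributed as $S^{(K)}$, $S^{(K-1)}$ and one Gaussian column. Put
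$$
S'=S^-+zz^T,\qquad \chi(z)=t(z)^{(K+1)/2}\,\mathbf 1\{\|z\|^2\le\eta\}.
$$
Since $\Delta$ is monotone, (5.10) with $j=K+1$ gives
$$
p_{K+1}\ge\mathbb E[\mathcal L(S+zz^T)\Delta(S)\chi(z)].
$$
Multiply by $p_{K-1}=\mathbb E\,\mathcal L(S^-)$, restrict to $S,S'\in\mathcal G$, and apply (5.9):
$$
p_{K+1}p_{K-1}\ge(1-o(1))\ \mathbb E[\mathcal L(S)\Delta(S)\mathbf 1_{\mathcal G}(S)]\ \mathbb E[\mathcal L(S')\chi(z)\mathbf 1_{\mathcal G}(S')].
$$
We have $\chi\ge t^{K/2}(2t-1)$ pointwise. By (5.10) with $j=K$, it follows that $\mathbb E[\chi(z)\mid S']\ge0.98/\Delta(S')$ on $\mathcal G$. Cauchy–Schwarz now removes $\Delta$:
$$
\sqrt{p_{K+1}p_{K-1}}\ge\big(\sqrt{0.98}-o(1)\big)\,\mathbb E[\mathcal L(S)\mathbf 1_{\mathcal G}(S)].
$$
Integrated over the observation, the last expectation is $\mathbb P(S_s\in\mathcal G)$ under $K_s=K$. Thus $\int\sqrt{p_{K+1}p_{K-1}}\ge0.97$ for large $C$. The total variation distance is at most $\sqrt{1-0.97^2}<1/4$. ∎

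**Proof of Theorem 3.3.** Let $r\ge1$, and take
$$
\ell=\Big\lfloor\tfrac12\sqrt{\xi_0\beta/\log d}\Big\rfloor,\qquad k=\lfloor\ell/L\rfloor .
$$
Suppose an $\epsilon$-accurate algorithm can be simulated by $N\le\alpha\,\ell k^rK$ products with $G$, where $\alpha$ is a small constant. By Lemma 4.3, with high probability the fraction of classes having $\operatorname{rk}(S_s)>K/100$ is $O(\alpha)+o(1)$. Some fixed class $s$ therefore satisfies the hypothesis of Lemma 4.4.

Test between $K_s=K-1$ and $K_s=K+1$ by comparing $\widehat Z(\beta,h^{(s)})$ with $Kz_s$. The test uses only the transcript and the other classes. Since $\epsilon(K+1)\le1/2$, Lemma 4.1 shows that it succeeds with probability at least $2/3-o(1)$ under each hypothesis. The total variation distance is then at least $1/3-o(1)$, which contradicts Lemma 4.4.

So $N>\alpha\,\ell k^rK$, which is of order $\ell^{r+1}/\epsilon$. For $r=0$, run the same argument on the one-field construction with $k=1$, taking $H(\theta_1)$ as the input matrix. ∎

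**Proof of Theorem 3.4.** Let $\theta_1,\dots,\theta_k$ be a grid of spacing $L/\sqrt\beta$ in $[0,1]^{r+c}$, so that $k$ is of order $\beta^{(r+c)/2}$. Put $D=\lfloor d/(4k)\rfloor$. Choose $D_1,\dots,D_k$ independently and uniformly from $\{D,3D\}$, and let $D_0=d-\sum_{s\ge1}D_s\ge D$.

Let the input matrices have joint eigenvalue $(\|\theta_s\|^2,-2\theta_s)$ with multiplicity $D_s$, and $(1,0)$ with multiplicity $D_0$. Conjugate them all by one Haar orthogonal matrix. As before, norms $O(1)$ are harmless. We have
$$
e^{-\beta\|\theta_s\|^2}Z(\beta,\theta_s)=D_s+O(De^{-L^2})+O(de^{-\beta}).
$$
For a large constant $L$, an $\epsilon$-accurate algorithm recovers each $D_s$ with probability at least $2/3$. Suppose it uses $N\le k$ matvecs.

Reveal the rotation lazily, as a partial isometry between the span of the vectors seen by the algorithm and a subspace in eigenvector coordinates. A new query direction maps to a uniform direction orthogonal to that subspace. We generate this direction by orthogonalizing the next column of a Gaussian matrix $\Psi\in\mathbb R^{d\times N}$. A new response direction maps back to a uniform direction that the simulator can draw itself.

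Let $P_s$ now denote the projectors onto the joint eigenspaces. Every hidden vector has the form $\sum_sP_s\Psi v_s$ with known coefficients $v_s$. The simulation needs only the inner products of $O(N)$ such vectors. These are $O(N^2)$ adaptive linear measurements of the Wishart matrices $W_s=\Psi^TP_s\Psi$.

A $p\times p$ Wishart matrix with $D$ degrees of freedom approaches $DI+\sqrt D\,G$ in total variation when $D/p^3\to\infty$, where $G$ is a GOE matrix with off-diagonal variance one [3]. Those $W_s$ with equal $D_s$ can be regarded as diagonal blocks of one such matrix, of size at most $(k+1)N$. By (3.4), we may therefore replace every $W_s$ by $D_sI+\sqrt{D_s}\,G_s$, with independent GOE matrices $G_s$, at a total variation cost of $o(1)$.

The resulting data can be written as a random signal of mean square norm $d^{O(1)}$, plus independent isotropic Gaussian noise of variance $2D$. Orthonormalize the measurements. Each is then one use of a Gaussian channel and conveys $O(\log d)$ nats about the signal. By Fano's inequality, recovering each of $k$ independent bits with probability at least $0.6$ requires order $k$ nats. Hence $N^2\log d$ is at least a constant multiple of $k$. ∎

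## 6. Conclusions and future work

The reuse of Krylov information across temperatures extends to one conserved field at a constant cost. A general field multiplies the worst-case cost by $\sqrt\beta$, up to logarithms, however the matvecs are chosen. For $c\le r+1$, Algorithm 1 is optimal in $\beta$ and $\epsilon$ jointly, up to logarithmic factors.

For $c>r+1$ the bounds do not match. At fixed $\epsilon$ they differ by one factor of $\beta^{1/4}$, and the dependence on $\epsilon$ is also undetermined. The first open case is whether two conserved fields, such as a chemical potential and a magnetic field, can both be free.

The results count matvecs in exact arithmetic, and no experiments are reported. Algorithm 1 stores many blocks and uses ill-conditioned monomial moments. A practical version would need orthogonal polynomial bases and a stability analysis.

## References

1. F. Benaych-Georges and R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math. 227 (2011).
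2. P. Brehmer, M. F. Herbst, S. Wessel, M. Rizzi and B. Stamm, *Reduced basis surrogates for quantum spin systems based on tensor networks*, arXiv:2304.13587.
3. S. Bubeck, J. Ding, R. Eldan and M. Z. Rácz, *Testing for high-dimensional geometry in random graphs*, Random Structures Algorithms 49 (2016).
4. C. Chen and J. Urschel, *Estimating the numerical range with a Krylov subspace*, arXiv:2411.19165.
5. T. Chen and E. Hallman, *Krylov-aware stochastic trace estimation*, SIAM J. Matrix Anal. Appl. 44 (2023); arXiv:2205.01736.
6. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM 71 (2024).
7. L. Daniel, O. C. Siong, L. S. Chay, K. H. Lee and J. White, *A multiparameter moment-matching model-reduction approach for generating geometrically parameterized interconnect performance models*, IEEE Trans. Comput.-Aided Des. 23 (2004).
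8. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.
9. N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness*, SIAM Rev. 53 (2011).
10. F. Matti, H. He, D. Kressner and H. Y. Lam, *Stochastic trace estimation for parameter-dependent matrices applied to spectral density approximation*, arXiv:2502.18626.
11. R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, SOSA 2021.
12. M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput. 2 (1973).
13. D. Persson, T. Chen and C. Musco, *Randomized block-Krylov subspace methods for low-rank approximation of matrix functions*, preprint, 2025.
14. C.-E. Pfister, *On the symmetry of the Gibbs states in two dimensional lattice systems*, Comm. Math. Phys. 79 (1981).
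15. E. Price and D. P. Woodruff, *$(1+\epsilon)$-approximate sparse recovery*, FOCS 2011.
16. S. Sachdeva and N. K. Vishnoi, *Faster algorithms via approximation theory*, Found. Trends Theor. Comput. Sci. 9 (2014).
17. M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC 2018; arXiv:1804.01221.
18. D. E. Tyler, *Statistical analysis for the angular central Gaussian distribution on the sphere*, Biometrika 74 (1987).
19. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
20. A. Weiße, G. Wellein, A. Alvermann and H. Fehske, *The kernel polynomial method*, Rev. Mod. Phys. 78 (2006).
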